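# On Learning Attacks from Noisy Labellings: An Entropy Law

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many noisy grounded labellings are needed to learn the behaviour of an argumentation graph with $n$ arguments. Every label, including the label of an unexpressed argument, is independently erased or misreported according to a fixed, known noise. Let $\Delta$ bound the entropy deficit of the source, that is, the entropy lost through dependences amongst arguments. For $\ln n\le\Delta\le n$ and any fixed explanatory utility strictly between $1/2$ and $1$, the optimal worst-case number of observations is $\exp(\Theta(\Delta))$ under erasures and $\exp(\Theta(n^{1/3}\Delta^{2/3}))$ under misreports. These bounds ignore running time, and they are attained by a learner that combines several graphs. A single graph can be learnt with a loss of utility close to $2\Delta$, but a loss of order $\min(\Delta,1)$ is unavoidable without $e^{\Omega(n)}$ observations. Acyclic graphs are learnable under erasures in polynomial time, whatever the deficit.

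**Keywords:** Probabilistic Abstract Argumentation; Structure Learning; Noise; Sample Complexity.

## 1. INTRODUCTION

Abstract argumentation [6] derives the statuses of arguments from the attacks between them. Riveret and Governatori [19] posed the inverse problem in a probabilistic setting. A random set of arguments is expressed, its grounded labelling is observed, and a graph explaining such labellings is sought. Unlike the model of Li, Oren and Norman [13], their setting allows arbitrary dependences amongst arguments. They designed their algorithm with noisy observations in mind, but left noise to future work. They also found experimentally that their algorithm learns faster from sources of higher entropy.

This paper shows that noise and entropy are linked. Without noise, $O(n^2)$ labellings of $n$ arguments suffice to reach any fixed explanatory utility below $1$, whatever the entropy. With noise, the worst-case number is governed by the *entropy deficit*: the gap between the entropy of the source and the largest entropy compatible with the frequencies of its arguments. We assume a fixed, known noise acting independently on all labels, including the label `off` of unexpressed arguments. For sources of deficit at most $\Delta$, we prove the following.

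- **Entropy law (Theorem 7).** Let $\ln n\le\Delta\le n$. Reaching a fixed utility in $(1/2,1)$ takes $\exp(\Theta(\Delta))$ observations if labels are erased, and $\exp(\Theta(n^{1/3}\Delta^{2/3}))$ if they are misreported. The lower bounds hold for every kind of predictor and unlimited computation. The upper bounds use a panel of graphs and exhaustive search.
- **Single graphs (Theorems 2 and 5).** For fixed $\varepsilon>0$, one graph of utility $1-2\Delta-\varepsilon$ can be learnt from polynomially many observations under erasures, and from $\exp(O(n^{1/3}\ln^{2/3}n))$ under misreports. For some $c>0$, even $e^{cn}$ observations cannot guarantee a graph of utility above $1-c\min(\Delta,1)$.
- **Acyclic sources (Theorems 3 and 6).** Here no bound on the deficit is needed. A graph can be learnt in polynomial time under erasures, and in time $\exp(O(n^{1/3}\ln^{2/3}n))$ under misreports. For a small fixed loss, the exponent $1/3$ is optimal.

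Several lines of work infer attacks from statuses. Kido and Okamoto [11] and Kido and Liao [10] give Bayesian models, the latter for noisy sets of accepted arguments. Niskanen et al. [16] synthesise graphs that fit examples as well as possible. Mumford et al. [15] classify the complexity of finding a consistent graph under complete semantics, and Bengel et al. [2] represent all graphs consistent with given labellings. To our knowledge, no bounds were known on the number of noisy labellings that learning requires.

In learning theory, our setting is a form of attribute noise [8, 22]. Recent work studies list learning [4] and the learning of halfspaces from erased coordinates [12]. Closest technically is population recovery [7, 14], where the probability of a string is estimated from noisy samples. Polyanskiy et al. [18] and De et al. [5] determined its complexity, and the exponents $1/3$ and $2/3$ come from their bounds. Our contribution is to show that learning attacks to *constant* accuracy costs as much as population recovery to accuracy $e^{-\Theta(\Delta)}$. Each direction requires its own argument.

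Section 2 recalls the argumentation setting and Section 3 states the problem. Section 4 gives the learning algorithms, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. PROBABILISTIC ABSTRACT ARGUMENTATION

An *argumentation graph* $\mathcal G=\langle\mathcal A,\rightsquigarrow\rangle$ consists of a set of arguments and an attack relation. Self-attacks are allowed. Throughout, $\mathcal A$ is a known set of $n\ge2$ arguments.

**Definition 1 (Agenda and labelling).** An *agenda* is a set $S\subseteq\mathcal A$ of expressed arguments. The labelling $L_{\mathcal G}(S)$ assigns `off` outside $S$. On $S$, it is the grounded labelling, with labels `in`, `out` and `un`, of the sub-graph induced by $S$.

We use the standard construction of this labelling [1, 6]. Label the arguments outside $S$ `off`, and apply two rules to unlabelled arguments, in any order, for as long as possible:

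- **(In)** an argument whose attackers are all `out` or `off` becomes `in`;
- **(Out)** an argument with an attacker labelled `in` becomes `out`.

The remaining arguments are `un`. We say that $\mathcal G$ *decides* the arguments labelled `in` or `out`. An acyclic graph decides every expressed argument.

**Definition 2 (Source).** A *source* is a pair $(\mathcal G,P)$, where $P$ is a distribution on agendas.

Agendas and grounded labellings are in bijection. A source is therefore a probabilistic argumentation frame in the sense of [19], and the entropy $H(P)$ is the entropy of its labellings. We use natural logarithms.

**Definition 3 (Entropy deficit).** Let $P_A$ be the law of the indicator of $A\in S$. The *entropy deficit* of $P$ is
$$\operatorname{def}(P)=\sum_{A\in\mathcal A}H(P_A)-H(P).$$

This is Watanabe's total correlation [25]. It vanishes exactly when arguments are expressed independently, and it is at most $n\ln2-H(P)$. For every product distribution $Q$ on agendas, the Kullback–Leibler divergence satisfies
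$$\mathrm{KL}(P\|Q)=\operatorname{def}(P)+\sum_A\mathrm{KL}(P_A\|Q_A).\tag{1}$$
We also use the Donsker–Varadhan inequality: for every real function $\varphi$,
$$\mathbb E_P\,\varphi\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Q\,e^{\varphi}.\tag{2}$$

## 3. PROBLEM SETTING

**Definition 4 (Observation).** An *observation* is obtained by drawing $S\sim P$ and applying one of the following noises independently to the $n$ labels of $L_{\mathcal G}(S)$.

- *Erasures:* a label is replaced by "?" with probability $\eta\in(0,1)$.
- *Misreports:* a label $l$ is reported as $l'$ with probability $W(l,l')$, where $W$ is an invertible $4\times4$ stochastic matrix with positive entries.

For misreports, put $\eta=4\min_{l,l'}W(l,l')\in(0,1)$. Misreports can be simulated from erasures of rate $\eta$: replace "?" by a uniform label, and replace a surviving label $l$ by a draw from $(W(l,\cdot)-\eta/4)/(1-\eta)$.

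**Definition 5 (Loss).** A *predictor* $\pi$ assigns to each agenda $S$ a labelling of $S$. Its *loss at $S$* is the fraction of $S$ on which $\pi(S)$ differs from $L_{\mathcal G}(S)$. Its *loss* is the expectation of this fraction under $P$. Fractions of the empty agenda are $0$.

A graph $\mathcal X$ on $\mathcal A$ gives the predictor $L_{\mathcal X}$. One minus its loss is the expected explanatory utility of [19], taken with respect to the source distribution. Our problem is the following.

**Given:**

- the set $\mathcal A$, the noise, a bound $\Delta$ and a tolerance $\varepsilon$;
- $m$ independent observations of an unknown source with $\operatorname{def}(P)\le\Delta$,

**find:**

- a predictor whose loss, in expectation over the observations and the learner's random choices, is at most $\varepsilon$.

We write $m(n,\Delta,\varepsilon)$ for the least $m$ with which some learner succeeds on all such sources. The noise and $\varepsilon$ are fixed, and implicit constants may depend on them. For statements about running time, the noise parameters are rational. *Distance* between distributions means total variation distance.

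There are $2^{n^2}$ graphs. Hence, without noise, it suffices to return a graph consistent with $O(n^2)$ observations [3].

## 4. LEARNING ATTACKS UNDER NOISE

Our learners use the observations only to estimate the probabilities of simple events.

**Definition 6 (Box).** A *box* is a set of labellings of the form $E=\{L: L(A)\in E_A\text{ for all }A\}$, where each $E_A$ is a set of labels. We write $p(E)$ for the probability that $L_{\mathcal G}(S)\in E$.

We rely on the following result of [18, Theorems 1 and 3] and [5]. Consider any distribution on $\{0,1\}^n$ and $0<\delta\le1/4$. The probability of the zero vector can be estimated within $2\delta$, with probability at least $3/4$, from

- $\delta^{-O(1)}$ samples, if bits are independently erased at a fixed rate below $1$;
- $(n/\delta)^{O(1)}\exp(O(n^{1/3}\ln^{2/3}(1/\delta)))$ samples, if bits are independently flipped at a fixed rate in $(0,1/2)$.

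The running time is polynomial in $n$ and in these bounds. For a large enough constant $C$, define
$$N(\gamma)=\begin{cases}(n/\gamma)^C&\text{under erasures,}\\ (n/\gamma)^C\exp\big(Cn^{1/3}\ln^{2/3}(1/\gamma)\big)&\text{under misreports.}\end{cases}$$

**Lemma 1 (Estimation).** *Let $0<\gamma\le1/2$. From $N(\gamma)$ observations one obtains estimates $\hat p(E)$, each computable in time polynomial in $N(\gamma)$, such that with probability at least $1-\gamma$,*
$$|\hat p(E)-p(E)|\le\gamma\quad\text{for all boxes }E.\tag{3}$$

*Proof.* Fix $E$. Then $p(E)$ is the probability that all the bits $\mathbf 1[L(A)\notin E_A]$ are zero. Erased labels give erased bits.

Under misreports, since $W$ is invertible, there is a function $f_A$ such that $\sum_{l'}W(l,l')f_A(l')$ is $-1$ for $l\in E_A$ and $1$ otherwise. Choose $\zeta\ge2$ bounding $|f_A|$ for all 16 possible sets $E_A$. On seeing $l'$, output $1$ with probability $(1+f_A(l')/\zeta)/2$. This yields the true bit flipped with probability $(1-1/\zeta)/2$.

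Apply the cited result with $\delta=\gamma/2$ to $O(n+\ln(1/\gamma))$ independent batches, and take the median. It errs by more than $\gamma$ with probability at most $\gamma16^{-n}$. There are at most $16^n$ boxes. □

Boxes can detect that a graph draws a wrong conclusion.

**Definition 7 (Defects).** The *defects* of a graph $\mathcal X$ are the following boxes, at most $2n^2$ in number:

- for each attack $B\rightsquigarrow A$ of $\mathcal X$: $B$ is `in`, and $A$ is `in` or `un`;
- for each argument $A$: $A$ is `out` or `un`, and all its attackers in $\mathcal X$ are `out` or `off`.

**Lemma 2 (Soundness).** *No labelling $L_{\mathcal G}(S)$ lies in a defect of $\mathcal G$. If $L_{\mathcal G}(S)$ lies in no defect of $\mathcal X$, then every argument decided in $L_{\mathcal X}(S)$ has the same label in $L_{\mathcal G}(S)$.*

*Proof.* The first claim holds because grounded labellings are complete. For the second, use induction on the rule applications that build $L_{\mathcal X}(S)$. When a rule labels $A$, its premise also holds in $L_{\mathcal G}(S)$, by induction. As $A$ is expressed, a different label for $A$ would place $L_{\mathcal G}(S)$ in a defect of $\mathcal X$. □

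However, defects do not detect that a graph draws too few conclusions.

**Example 1.** Let the source graph consist of the attack $A\rightsquigarrow B$. On the agenda $\{A,B\}$, its labelling lies in a defect of the reversed graph, in which $B$ is unattacked. The graph where $A$ and $B$ attack each other never shows a defect, yet on this agenda it decides nothing.

We therefore seek graphs that rarely show defects and decide as much as possible. Since the agendas are not observed exactly, we measure how much they decide under a product distribution.

**Definition 8 (Panel).** A *panel* is a list $\mathbf X=(\mathcal X_1,\dots,\mathcal X_k)$ of graphs, possibly with repetitions. On an agenda $S$, it gives each argument the label assigned by the first member that decides it, and `un` if no member does. We write $d(S;\mathbf X)$ for the fraction of $S$ decided by at least one member.

**Algorithm 1** (Panel learning).

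1. **Input:** a size $k$, an accuracy $\gamma\le 1/2$, and $N(\gamma)$ observations.
2. Call a graph *tenable* if $\hat p(E)\le\gamma$ for each of its defects $E$. If there is none, return any panel of size $k$.
3. For each $A$, estimate the probability that $A$ is not `off`, and clip the estimate to $[\gamma,1-\gamma]$. Let $Q$ be the product distribution with these marginals.
4. **Return** a panel $\mathbf X$ of $k$ tenable graphs maximising $\mathbb E_Q\,d(S;\mathbf X)$.

For the analysis, let $U$ be the set of agendas $S$ such that $L_{\mathcal G}(S)$ lies in a defect of some member of $\mathbf X$. Let $g(S)$ be the fraction of $S$ decided by $\mathcal G$ but by no member of $\mathbf X$.

**Lemma 3.** *If (3) holds, then $\mathcal G$ is tenable, $P(U)\le4kn^2\gamma$, and $\mathrm{KL}(P\|Q)\le\operatorname{def}(P)+2n\gamma$. For $S\notin U$, the loss of $\mathbf X$ at $S$ equals $g(S)=d(S;\mathcal G)-d(S;\mathbf X)$.*

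*Proof.* The defects of $\mathcal G$ have probability $0$, and those of a tenable graph have probability at most $2\gamma$ each. This gives the first two claims. A clipped estimate $q$ is still within $\gamma$ of the true marginal, so $\mathrm{KL}(P_A\|Q_A)\le\gamma^2/(q(1-q))\le2\gamma$. The third claim follows from (1), and the last from Lemma 2. □

**Theorem 1 (Learning a panel).** *Fix $\varepsilon\in(0,1)$ and let $0\le\Delta\le n$. Then $\ln m(n,\Delta,\varepsilon)$ is $O(\Delta+\ln n)$ under erasures and $O(n^{1/3}(\Delta+\ln n)^{2/3})$ under misreports. A panel of $e^{O(\Delta+1)}$ graphs attains these bounds.*

*Proof.* Run Algorithm 1 with $k=\lceil e^{3(\Delta+2)/\varepsilon}\rceil$ and $\gamma=\varepsilon/(12kn^2)$. Then $\ln(1/\gamma)=O(\Delta+\ln n)$, so $N(\gamma)$ is within the stated bounds. Suppose that (3) holds.

Append $\mathcal G$ to $\mathbf X$, obtaining $k+1$ tenable graphs. On any agenda, associate with each member the arguments that it alone decides. These $k+1$ sets are disjoint. Hence some member can be deleted while lowering $\mathbb E_Q\,d$ by at most $1/(k+1)$. The resulting panel was a candidate in step 4, so
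$$\mathbb E_Q\,g=\mathbb E_Q\,d(S;\mathbf X,\mathcal G)-\mathbb E_Q\,d(S;\mathbf X)\le\frac1{k+1}.$$
Apply (2) to $\varphi=g\ln(k+1)$. By convexity $e^\varphi\le1+kg$, so $\mathbb E_Q\,e^\varphi\le2$ and
$$\mathbb E_P\,g\le\frac{\Delta+2n\gamma+\ln2}{\ln(k+1)}\le\frac\varepsilon3.$$
By Lemma 3, the loss is at most $P(U)+\mathbb E_P\,g\le2\varepsilon/3$. Finally, (3) fails with probability at most $\gamma\le\varepsilon/3$. □

**Theorem 2 (Learning one graph).** *Fix $\varepsilon\in(0,1)$. On every source, Algorithm 1 with $k=1$ and $\gamma=\varepsilon/(25n^2)$ returns a graph of expected loss at most $2\operatorname{def}(P)+\varepsilon$. It uses $n^{O(1)}$ observations under erasures and $\exp(O(n^{1/3}\ln^{2/3}n))$ under misreports.*

*Proof.* Suppose that (3) holds. Let $g'$ equal $g$ outside $U$ and $0$ on $U$. As $\mathcal G$ is a candidate in step 4,
$$0\ge\mathbb E_Q[d(S;\mathcal G)-d(S;\mathbf X)]\ge\mathbb E_Q\,g'-Q(U).$$
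For $\varphi=g'/2-2\cdot\mathbf 1_U$, this gives
$$\mathbb E_Q\,e^\varphi\le1+(\sqrt e-1)\,\mathbb E_Q\,g'-(1-e^{-2})\,Q(U)\le1.$$
By (2), $\mathbb E_P\,g'\le2\,\mathrm{KL}(P\|Q)+4P(U)$. By Lemma 3, the loss is at most
$$\mathbb E_P\,g'+P(U)\le2\operatorname{def}(P)+4n\gamma+20n^2\gamma.$$
The failure of (3) adds at most $\gamma$ in expectation. □

In particular, when arguments are independent, every graph can be learnt to any fixed loss from polynomially many partly erased labellings.

The deficit matters only because agendas are uncertain. Suppose that $O(n^2)$ exact agendas are also available, and take their empirical distribution as $Q$, with $k=1$. By Hoeffding's inequality and a union bound, $\mathbb E_Q\,d$ is then within $\varepsilon/8$ of $\mathbb E_P\,d$ for all graphs, with high probability. The loss is at most $2P(U)+\varepsilon/4$, whatever the deficit.

Algorithm 1 searches through all graphs. For acyclic sources no search is needed, since an acyclic hypothesis already decides everything. We build one greedily, in the manner of Rivest's algorithm for decision lists [20].

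**Algorithm 2** (Acyclic learning).

1. **Input:** $N(\gamma)$ observations.
2. Call two distinct arguments *rivals* if the box "both are `in`" has estimate at most $\gamma$. Initially, no argument is *placed*.
3. **While** possible, choose an unplaced $A$ for which the box "$A$ is `out` and no placed rival of $A$ is `in`" has estimate at most $\gamma$. Let all placed rivals of $A$ attack $A$, and place $A$.
4. **Return** the resulting graph $\mathcal X$.

**Theorem 3 (Acyclic sources).** *Fix $\varepsilon\in(0,1)$. If $\mathcal G$ is acyclic, then for every $P$, Algorithm 2 with $\gamma=\varepsilon/(5n^2)$ has expected loss at most $\varepsilon$. It runs in time $n^{O(1)}$ under erasures and $\exp(O(n^{1/3}\ln^{2/3}n))$ under misreports.*

*Proof.* The algorithm estimates $O(n^2)$ boxes, which gives the running time. Suppose that (3) holds. Every attacker of $A$ in $\mathcal G$ is a rival of $A$. The first unplaced argument in a topological order of $\mathcal G$ has all its attackers placed, so it passes the test of step 3. Thus every argument is eventually placed.

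The source never produces `un`. Hence every defect of $\mathcal X$ has the same probability as a box that passed a test, and this is at most $2\gamma$. As $\mathcal X$ is acyclic, Lemma 2 gives $L_{\mathcal X}(S)=L_{\mathcal G}(S)$ except with probability $4n^2\gamma$. The failure of (3) adds at most $\gamma$. □

## 5. LIMITS OF LEARNING UNDER NOISE

We construct graphs that evaluate a known circuit on the agenda and then test a secret condition. If the test fails, the labelling displays only the known computation. If it succeeds, attacks running backwards overwrite that computation, and the noise hides what the inputs would reveal.

Our circuits have gates computing arbitrary Boolean functions of two earlier nodes. A *node* is an input or a gate. A *trigger* is a list $T_1,\dots,T_q$ of sets of nodes, with $q\ge1$. An input vector $z$ *fires* if all the nodes of some $T_i$ have value $1$. The following graph adds feedback to the usual two-rail simulation of circuits [9].

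**Definition 9 (Concealing graph).** Take a circuit with $\nu$ nodes, a trigger, and $n\ge6\nu+q$. Below, $\xi,\xi',\xi''$ range over $\{0,1\}$.

- Each node $v$ has two self-attacking arguments $O_{v,0}$ and $O_{v,1}$.
- Each input $v$ has arguments $I_{v,0}$ and $I_{v,1}$, with $I_{v,1}\rightsquigarrow I_{v,0}$ and $I_{v,\xi}\rightsquigarrow O_{v,\xi}$.
- Each gate $v=f(v',v'')$ has four arguments $J_{v,\xi',\xi''}$. Such an argument is attacked by $O_{v',\xi'}$ and $O_{v'',\xi''}$, and it attacks $O_{v,f(\xi',\xi'')}$.
- There are arguments $Y_1,\dots,Y_q$, with $O_{v,1}\rightsquigarrow Y_i$ for $v\in T_i$.
- The remaining arguments are *spectators*. Every $Y_i$ attacks every spectator and every $O_{v,\xi}$.

The agenda $S(z)$ contains all arguments except those $I_{v,1}$ with $z_v=0$.

Thus $I_{v,\xi}$ is `in` when $z_v=\xi$. Otherwise it is `off` (if $\xi=1$) or `out` (if $\xi=0$).

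Call an $O$- or $J$-argument *correct* if its indices $\xi$, or $\xi',\xi''$, are the values on $z$ of the corresponding nodes. For every $z$, define a labelling $L^0(z)$ as follows. The $I$-arguments are labelled as above, correct $O$-arguments are `out`, correct $J$-arguments are `in`, and all other arguments are `un`. This labelling does not depend on the sets $T_i$.

**Lemma 4 (Concealment).** *If $z$ does not fire, the labelling of $S(z)$ is $L^0(z)$. If $z$ fires, all $O$-arguments and spectators are `out`, and all $J$- and $Y$-arguments are `in`.*

*Proof.* By induction along the circuit, the rules make the correct $O$-arguments `out` and the correct $J$-arguments `in`.

Suppose that $z$ fires. Then some $Y_i$ becomes `in`, so all $O$-arguments and spectators become `out`. All $J$- and $Y$-arguments then become `in`.

Suppose that $z$ does not fire. Each remaining argument has an unlabelled attacker: itself for an incorrect $O$-argument, an incorrect $O$-argument for a remaining $J$- or $Y$-argument, and $Y_1$ for a spectator. So (In) does not apply. The arguments labelled `in` attack only arguments that are already `out`, so (Out) does not apply either. □

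Let $a(z)$ be the fraction of spectators that a predictor labels `out` on $S(z)$. If there are at least $(1-\kappa)n$ spectators, its loss at $S(z)$ is at least
$$(1-\kappa)(1-a(z))\ \text{ if $z$ fires},\qquad(1-\kappa)\,a(z)\ \text{ otherwise}.\tag{4}$$

To hide the inputs we use coset coding [17]. Spielman [24] constructs binary linear codes of constant rate and constant relative distance, with geometrically growing lengths, that are encoded by linear-size XOR circuits. Padding and passing to subcodes gives an absolute constant $c_0>0$ with the following property. For all large $s$ and $1\le t\le c_0s$, there is a $t\times s$ matrix $M$ over $\mathbb F_2$ such that

- every nontrivial combination of rows has weight at least $c_0s$;
- $y\mapsto M^{\mathsf T}y$ is computed by $O(s)$ XOR gates.

Reversing the wires shows that $x\mapsto Mx$ is also computed by $O(s)$ gates, because the entries of $M$ count paths modulo $2$. Put $c_1=\eta^2c_0/2$.

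**Lemma 5 (Hiding).** *Let $t\le c_1s$, and let the circuit have inputs $z=(x,r)$ with $x\in\mathbb F_2^s$. Fix $h$ and $r$ such that $(x,r)$ fires whenever $Mx=h$, and draw $x$ uniformly subject to $Mx=h$. The law of the observation is within distance $e^{-c_1s}$ of a law that may depend on $r$, but depends on neither $h$ nor the sets $T_i$.*

*Proof.* It suffices to treat erasures, since they simulate misreports. By Lemma 4, a bit of $x$ affects only the labels of its two $I$-arguments. Call the bit *hidden* if both are erased. This happens independently for each bit, with probability $\eta^2$.

If the hidden columns of $M$ span $\mathbb F_2^t$, the other bits are uniform whatever $h$ is. The observation then has the law it would have for a uniform $x$, with all arguments other than the $I$-arguments labelled as in the firing case. If the hidden columns do not span, some nontrivial combination of rows has no hidden position in its support. This has probability at most $2^t(1-\eta^2)^{c_0s}\le e^{-c_1s}$. □

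Observations that do not fire also carry information, because they avoid the secret condition. Under misreports, we mask this with two distributions having equal low moments. The construction adapts Špalek's dual polynomial for OR [23], and matching moments also underlie the lower bound of [5]. Property (ii) will keep the deficit small.

**Lemma 6 (Blocks).** *There are absolute constants $\beta\in(0,1/2]$ and $C_1\ge1$ with the following property. Let $\lambda\ge1$, let $b\ge88\lambda$ be an integer, and put $\ell=\lfloor(b/(11\lambda))^{1/3}\rfloor$. There are permutation-invariant distributions $R_0,R_1$ on $\{0,1\}^b$ such that:*

*(i) $R_0(\mathbf 0)\ge2\beta$ and $R_1(\mathbf 0)=0$;*

*(ii) under both, the weight $w$ satisfies $\mathbb E[w\ln(2w)]\le C_1$;*

*(iii) if the bits pass independently through a channel whose output laws $V_0,V_1$ satisfy $V_1\le\lambda V_0$ pointwise, then the outputs under $R_0$ and $R_1$ are within distance $2^{-\ell}$.*

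*Proof.* We have $\ell\ge2$ and $\ell^2\le b$. Let $\mathcal N=\{j^2:0\le j\le\ell\}\cup\{2,3\}$. For $w\in\mathcal N$, let $\mu_w$ be proportional to $1/\prod_{w'\in\mathcal N\setminus\{w\}}(w-w')$, normalised so that $\mu_0=1$. By Lagrange interpolation, $\sum_w\mu_wf(w)=0$ for every polynomial $f$ of degree at most $\ell+1$. Multiplying out, for $1\le j\le\ell$,
$$|\mu_{j^2}|=\frac{2(\ell!)^2}{(\ell-j)!\,(\ell+j)!}\cdot\frac6{|(j^2-2)(j^2-3)|}=O(j^{-4}),$$
since the first factor is at most $2$. For $w\in\{2,3\}$,
$$|\mu_w|=\frac6w\prod_{i=1}^{\ell}\frac{i^2}{|i^2-w|}=O(1).$$
The positive and negative parts of $\mu$ therefore have a common mass $Z$, with $1\le Z=O(1)$. Give $R_0$ the weight distribution $\mu^+/Z$, and $R_1$ the weight distribution $\mu^-/Z$. Then (i) holds. So does (ii), because $\sum_jj^{-2}\ln(2j^2)$ converges.

For (iii), put $\phi=V_1/V_0-1$. Under $V_0$, it has mean $0$ and second moment at most $\lambda$. On input $r$, the output $y$ has density $\prod_i(1+r_i\phi(y_i))$ with respect to $V_0^{\otimes b}$. The two output densities thus differ by
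$$\sum_{D\subseteq[b]}\delta_{|D|}\prod_{i\in D}\phi(y_i),\qquad\text{where }\ \delta_j=\frac1Z\sum_w\mu_w\binom wj\Big/\binom bj.$$
For $j\le\ell$ we have $\delta_j=0$. In general, $\delta_j$ is a difference of two numbers in $[0,(\ell^2/b)^j]$. The products are orthogonal under $V_0^{\otimes b}$. By Cauchy–Schwarz, the squared distance is at most
$$\sum_{j>\ell}\binom bj\lambda^j\Big(\frac{\ell^2}b\Big)^{2j}\le\sum_{j>\ell}\Big(\frac{e\lambda\ell^3}b\Big)^j\le\sum_{j>\ell}4^{-j}\le4^{-\ell}.\qquad\square$$

The last ingredient is a standard random-code argument.

**Lemma 7 (Coset).** *Let a random set $D\subseteq[t]$ contain each element independently with probability at least $\beta$. There is an absolute constant $\alpha>0$ such that, for large $t$, some subspace $\mathcal C\subseteq\mathbb F_2^t$ of codimension at most $t/2$ has a coset $\mathcal V$ with two properties. Every word of $\mathcal V$ has weight at least $\alpha t$. With probability $1-e^{-\Omega(t)}$, some word of $\mathcal V$ is supported in $D$.*

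*Proof.* Let $\rho=\lfloor\beta t/4\rfloor$ and let $\Gamma$ be a uniform $\rho\times t$ matrix. Put $\mathcal C=\ker\Gamma$ and $\mathcal V=\{\omega:\Gamma\omega=\mathbf 1\}$. For small $\alpha$, at most $2^{\beta t/8}$ words have weight below $\alpha t$, and each lies in $\mathcal V$ with probability at most $2^{-\rho}$. So the first property fails with probability $e^{-\Omega(t)}$.

Except with probability $e^{-\Omega(t)}$, we have $|D|\ge\beta t/2$. In that case, the columns indexed by $D$ fail to span $\mathbb F_2^\rho$ with probability at most $2^{\rho-\beta t/2}$. When they span, some word of $\mathcal V$ is supported in $D$. Markov's inequality now gives a matrix $\Gamma$ with both properties. □

**Theorem 4 (Lower bound for all predictors).** *Fix $\varepsilon\in(0,1/2)$. There are constants $c,\Delta_0>0$ such that, for $\Delta_0\le\Delta\le n$, $\ln m(n,\Delta,\varepsilon)$ is at least $c\Delta$ under erasures and at least $c\,n^{1/3}\Delta^{2/3}$ under misreports.*

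*Proof.* Choose $\kappa\in(0,1/2)$ with $(1-\kappa)(1/2-\kappa)\ge\varepsilon+\kappa$. Put $s=\lfloor c_2n\rfloor$ and $t=\lfloor c_3\Delta\rfloor$. We choose $c_2$ small, then $c_3$ small, then $\Delta_0$ large. In particular, $t$ is large and $t\le c_1s$.

Under misreports, take $b=\lfloor s/t\rfloor$ and $\lambda=(4/\eta)^{16}$. For small $c_3$ we have $b\ge88\lambda$, and Lemma 6 provides $R_0,R_1$. Put $\tau=2^{-\ell}$.

Under erasures, take $b=1$, let $R_0,R_1$ be the point masses at $0$ and $1$, and put $\tau=1-\eta^{16}$. Properties (i) and (ii) hold in this case too.

*The graphs.* The inputs are $x\in\mathbb F_2^s$ and blocks $r_1,\dots,r_t\in\{0,1\}^b$. The circuit computes $h=Mx$ and the gates
$$v_{j,i,\xi}=\neg\,(r_{j,i}=1\ \wedge\ h_j\ne\xi).$$
It has $O(s)$ nodes, so for small $c_2$ there are at least $(1-\kappa)n$ spectators. For $\theta\in\mathbb F_2^t$, let $\mathcal G_\theta$ be the concealing graph whose trigger is the single set $\{v_{j,i,\theta_j}:j\in[t],\,i\in[b]\}$. Then
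$$(x,r)\text{ fires}\iff r_j=\mathbf 0\text{ for every }j\text{ in the support of }h+\theta.$$

*The distributions.* Let $R$ be the law of $r$ obtained by drawing $\sigma\in\mathbb F_2^t$ uniformly and then $r_j\sim R_{\sigma_j}$ independently. Apply Lemma 7 to the set of zero blocks of $r$, obtaining $\mathcal C$ and $\mathcal V$. Call $r$ *good* if some word of $\mathcal V$ is supported in this set. For good $r$, fix such a word $\omega(r)$, depending only on the set. For large $t$, $r$ is good with probability at least $1-\kappa$.

We define three laws of $(x,r)$, for $\theta\in\mathcal C$. In each, $x$ is drawn last, uniformly subject to $Mx=h$.

- $P_*$: draw $h\in\mathcal V$ uniformly and, independently, $r\sim R$.
- $P_\theta^+$: draw $r\sim R$ conditioned on being good, and set $h=\theta+\omega(r)$.
- $P_\theta^-$: draw $h\in\mathcal V$ uniformly, then $\sigma$ uniformly subject to $\sigma\cdot(h+\theta)=1$, then $r_j\sim R_{\sigma_j}$ independently.

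Under $P_\theta^+$ the input always fires in $\mathcal G_\theta$. Under $P_\theta^-$ it never does: some $j$ in the support of $h+\theta$ has $\sigma_j=1$, and so $r_j\neq\mathbf 0$. Our sources are $(\mathcal G_\theta,P_\theta)$ for $\theta\in\mathcal C$, where $P_\theta=(P_\theta^++P_\theta^-)/2$ and $z$ is identified with $S(z)$.

*The deficit is at most $\Delta$.* Let $Q$ be the product distribution in which $x$ is uniform and each bit of $r$ is $1$ with probability $1/(2b)$. Condition $P_\theta$ on $h$ and on the block weights $w_1,\dots,w_t$. Then $x$ and the blocks are independent, and each is uniform on its allowed set. The divergence of $x$ from its law under $Q$ is $t\ln2$. The divergence of a block of weight $w$ is
$$-\ln\Big[\binom bw(2b)^{-w}\Big(1-\frac1{2b}\Big)^{b-w}\Big]\le w\ln(2w)+\ln2.$$
Conditioning on goodness at most doubles the expectations in (ii). By (1) and the convexity of divergence,
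$$\operatorname{def}(P_\theta)\le\mathrm{KL}(P_\theta\|Q)\le(2+2C_1)\,t\le\Delta,$$
provided that $c_3$ is small.

*An observation reveals almost nothing about $\theta$.* Under $P_\theta^+$, the law of $r$ does not depend on $\theta$. By Lemma 5, the observation is within distance $e^{-c_1s}$ of a law independent of $\theta$.

Under $P_\theta^-$, the observation is a noisy version of $L^0(z)$. We compare it with the noisy version of $L^0(z)$ for $z\sim P_*$, which is independent of $\theta$. The law of $x$ is the same in both cases, so fix $x$.

In $L^0(z)$, the bit $r_{j,i}$ affects at most 16 labels: four for the input, and six for each of $v_{j,i,0}$ and $v_{j,i,1}$. These groups of labels are disjoint. The bits therefore pass through independent channels, which are identical within each block. Under erasures, all 16 labels vanish with probability $\eta^{16}$. Under misreports, every output has probability at least $1/\lambda$, so Lemma 6(iii) applies. In both cases, the noisy laws $\tilde R_{j,0}$ and $\tilde R_{j,1}$ of block $j$ are within distance $\tau$.

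Let $D$ be the support of $h+\theta\in\mathcal V$, so that $|D|\ge\alpha t$. Under $P_\theta^-$, the vector $\sigma$ has probability
$$2^{-t}\big(1-(-1)^{\sigma\cdot(h+\theta)}\big),\tag{5}$$
whereas under $P_*$ it has probability $2^{-t}$. As in the XOR lemma of [21], the two laws of the noisy blocks differ by
$$\bigotimes_{j\in D}\frac{\tilde R_{j,0}-\tilde R_{j,1}}2\ \otimes\ \bigotimes_{j\notin D}\frac{\tilde R_{j,0}+\tilde R_{j,1}}2.$$
This signed measure has $\ell_1$-norm at most $\tau^{\alpha t}$. Altogether, an observation of $(\mathcal G_\theta,P_\theta)$ is within distance
$$\delta=\tau^{\alpha t}+e^{-c_1s}$$
of a reference law independent of $\theta$.

*No predictor suits all $\theta$.* The average of $P_\theta^+$ over $\theta\in\mathcal C$ is $P_*$ conditioned on $r$ being good. The average of (5) over $\theta\in\mathcal C$ is $2^{-t}$ unless $\sigma\in\mathcal C^\perp$. Hence the average of $P_\theta^-$ is within distance $|\mathcal C^\perp|2^{-t}\le2^{-t/2}$ of $P_*$. For large $t$, both averages are within $\kappa$ of $P_*$. By (4), the loss of any fixed predictor, averaged over $\theta$, is at least
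$$\frac{1-\kappa}2\Big(\mathbb E_{P_*}[1-a]+\mathbb E_{P_*}[a]-2\kappa\Big)\ge\varepsilon+\kappa.$$

*Conclusion.* Replace a learner's $m$ observations by draws from the reference law. This changes its expected loss by at most $m\delta$, and makes its output independent of $\theta$. A successful learner therefore needs $m\ge\kappa/\delta$.

Under erasures, $\tau^{\alpha t}=e^{-\Omega(\Delta)}$. Under misreports,
$$\tau^{\alpha t}=\exp(-\Omega(tb^{1/3}))=\exp(-\Omega(n^{1/3}\Delta^{2/3})).$$
As $\Delta\le n$, the term $e^{-c_1s}$ obeys both bounds. Constant factors are absorbed by taking $\Delta_0$ large. □

The same graphs show that a single graph cannot replace the panel, and that the linear dependence on the deficit in Theorem 2 is necessary.

**Theorem 5 (Lower bound for one graph).** *Under either noise, there is a constant $c>0$ such that the following holds for all large $n$ and all $\Delta>0$. Every learner that returns a graph on $\mathcal A$ from at most $e^{cn}$ observations has expected loss at least $c\min(\Delta,1)$ on some source of deficit at most $\Delta$.*

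*Proof.* Let $s=\lfloor c_2n\rfloor$ for a small constant $c_2$, and let $u$ be the largest power of two not exceeding $s$. Fix a power of two $K$, depending only on $c_2$, such that $Ku^2\ge12n^2$ for large $n$. Put $t=\log_2(Ku^2)$, which is at most $c_1s$ for large $n$. Read $h=Mx$ as a triple $(h_1,h_2,h_3)\in[K]\times[u]\times[u]$.

The circuit has inputs $x$ and one further bit $y$. It computes $h$ and all the indicators $[h_1=\theta]$, $[h_2=i]$ and $[h_3\ne j]$. With binary decoders, this takes $O(s+u+K)=O(s)$ nodes. Our triggers will have $u$ sets, so for small $c_2$ at least half of the arguments are spectators.

For a graph $\mathcal X$, let $a_{\mathcal X}(h)$ be the mean of its function $a(x,y)$ over $y=1$ and $Mx=h$. Pair each triple $(\theta,i,2j-1)$ with $(\theta,i,2j)$. Let $F$ equal $1$ on an independently chosen uniform member of each pair, and $0$ on the other member.

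The average of $|F(h)-a_{\mathcal X}(h)|$ over $h$ is then a mean of $Ku^2/2$ independent variables in $[0,1]$, each of expectation $1/2$. By Hoeffding's inequality, it is below $1/4$ with probability at most $e^{-Ku^2/16}<2^{-n^2}$. We can thus fix $F$ such that
$$\operatorname{avg}_h|F(h)-a_{\mathcal X}(h)|\ge1/4\quad\text{for every graph }\mathcal X.\tag{6}$$

For $\theta\in[K]$, let $\mathcal G_\theta$ have the trigger
$$T_i=\{y,\,[h_1=\theta],\,[h_2=i]\}\cup\{[h_3\ne j]:F(\theta,i,j)=0\},\qquad i\in[u].$$
An input fires exactly when $y=1$, $h_1=\theta$ and $F(h)=1$. Put $p=\min(1,\Delta/\ln K)$, and define $P_\theta$ as follows, with $x$ uniform subject to $Mx=h$:

- with probability $1-p$, $y=0$ and $h$ is uniform;
- with probability $p/2$, $y=1$ and $h$ is uniform on $\{F=0\}$;
- with probability $p/2$, $y=1$ and $h$ is uniform on $\{F=1,\ h_1=\theta\}$.

Given $y=1$, the density of $x$ with respect to the uniform distribution is at most $K$. Compare $P_\theta$ with the product distribution in which $x$ is uniform and $y=1$ with probability $p$. By (1), $\operatorname{def}(P_\theta)\le p\ln K\le\Delta$.

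The first two cases never fire, so their observations do not depend on $\theta$. Lemma 5 covers the third. An observation is therefore within distance $e^{-c_1s}$ of a reference law independent of $\theta$.

By (4), the loss of $\mathcal X$ on $(\mathcal G_\theta,P_\theta)$ is at least $(p/2)\,\psi_\theta(\mathcal X)$, where
$$\psi_\theta(\mathcal X)=\tfrac12\operatorname{avg}_{F=0}a_{\mathcal X}+\tfrac12\operatorname{avg}_{F=1,\,h_1=\theta}(1-a_{\mathcal X})\in[0,1].$$
By (6), the average of $\psi_\theta(\mathcal X)$ over $\theta$ is at least $1/4$ for every $\mathcal X$. If $m\le e^{c_1s}/8$, replacing the observations by draws from the reference law changes each $\mathbb E\,\psi_\theta$ by at most $1/8$. Hence the expected loss is at least $p/16$ for some $\theta$. □

For instance, take $\Delta=1$, erasures, and a small fixed tolerance. A constant-size panel can be learnt from polynomially many observations, whereas a single graph requires $e^{\Omega(n)}$. This is so although the source is itself a single graph.

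Next, the exponent $1/3$ in Theorem 3 cannot be lowered.

**Theorem 6 (Lower bound for acyclic sources).** *Under misreports, every learner with expected loss at most $\beta/8$ on all acyclic sources needs $\exp(\Omega(n^{1/3}))$ observations.*

*Proof.* Let $n$ be large, and apply Lemma 6 with $b=\lfloor n/8\rfloor$ and $\lambda=4/\eta$. Take arguments $A_0,A_1$ and disjoint groups $\mathcal B_0,\mathcal B_1$ of $b$ unattacked arguments, where all of $\mathcal B_i$ attack $A_i$. The remaining arguments, at least $n/2$ in number, are spectators attacked by $A_0$. For $\theta\in\{0,1\}$, the graph $\mathcal G_\theta$ also has the attack $A_\theta\rightsquigarrow A_{1-\theta}$.

Arguments outside the two groups are always expressed. To draw from $P_\theta$, choose $i\in\{0,1\}$ uniformly and express nothing in $\mathcal B_i$. Draw the expressed part of $\mathcal B_{1-i}$ from $R_0$ if $i=\theta$, and from $R_1$ otherwise. In all cases $A_i$ is `in` and $A_{1-i}$ is `out`. Conditioning on $i$ and applying Lemma 6(iii), the observations of the two sources are within distance $2^{-\ell}$.

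The agenda that omits both groups has probability at least $\beta$ in each source, and on it the two graphs disagree on every spectator. The two losses of any predictor thus sum to at least $\beta/2$. Hence $\beta/4\ge\beta/2-m2^{-\ell}$, and so $m\ge\beta2^{\ell}/4$. □

We can now state the main result.

**Theorem 7 (Entropy law).** *Fix the noise and $\varepsilon\in(0,1/2)$. For all large $n$, uniformly over $\ln n\le\Delta\le n$,*
$$\ln m(n,\Delta,\varepsilon)=\begin{cases}\Theta(\Delta)&\text{under erasures,}\\ \Theta\big(n^{1/3}\Delta^{2/3}\big)&\text{under misreports.}\end{cases}$$

*Proof.* In this range, $\Delta+\ln n\le2\Delta$, and $\Delta\ge\Delta_0$ for large $n$. Combine Theorems 1 and 4. □

## 6. CONCLUSION

We determined, up to constant factors in the exponent, the number of noisy grounded labellings needed to learn an argumentation graph when the bound on the entropy deficit lies between $\ln n$ and $n$. The experiments of [19] linked entropy to the speed of one algorithm on exact data. Theorem 7 is a worst-case counterpart for noisy data, and it binds every learner.

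The cost of dependence has a specific cause. Noisy observations can show that a graph concludes wrongly, but they need not show that it concludes too little. Under erasures, polynomially many observations suffice if the source graph is acyclic, if exact agendas are available, or if the deficit is $O(\ln n)$ and a panel is allowed. Misreports require superpolynomially many observations even for acyclic sources.

Three questions remain open. First, under misreports, we do not know whether polynomially many observations suffice when arguments are exactly independent. Second, Theorems 1 and 2 remain true with the larger quantity $n\ln2-H(P)$ in place of the deficit, but our lower bounds do not cover that parameter. Third, Algorithm 1 is not computationally efficient, and it would be useful to know which cyclic graphs admit an efficient learner under erasures.
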